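# What survives a change of grounding: Borel tasks for compact robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot's task can be written over its states, its actions and observations, or another view of its execution. Sakçak, Shell and O'Kane showed that this choice of grounding affects what can be specified. We determine exactly what it cannot affect, for compact robots (including all finite ones), continuous groundings, and Borel tasks with finitely many outcomes. Every specification has a finite list of prime components, unique up to continuous translation. Two specifications describe the same task on some robot exactly when their lists agree. For pass/fail tasks, each can then be translated continuously into the other after guessing a single bit. With three outcomes, no fixed number of bits suffices. A class closed under translation and finite sums is independent of grounding if and only if it is closed under pasting along two closed sets, and we generate all such classes by an explicit recursion. This identifies the Borel Wadge classes of compact zero-dimensional spaces to which Saint Raymond's quotient theorem extends. For pass/fail ω-regular specifications, two integers and a set of signs form a complete invariant, and finite robots realize every change of grounding that it allows.

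## I. Introduction

The designer of a robot usually thinks about where the robot is. The robot has access only to what it has done and sensed. A requirement stated in the first vocabulary may have to be restated in the second, and it may look quite different afterwards. Sakçak, Shell and O'Kane [1] made this choice, the *grounding* of a specification, an object of study, and compared three groundings of linear temporal logic (LTL). Their work raises a more general question: which features of a specification belong to the task, and which belong to the grounding?

Consider a robot waiting in a lobby, from which it may be admitted to one of two rooms. In the first room it must return to a goal infinitely often. In the second it must eventually remain at the goal. The room is fixed from the start, but the robot cannot sense which it is until the door opens. Over states, the requirement is one of two familiar ones, selected at the first step. Over observations, that selection cannot be made at any fixed time, and the specification is strictly more complex. The difference comes from one hidden bit.

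A robot with a continuum of hidden states might be expected to produce much larger differences. We show that, for pass/fail tasks, one bit always accounts for the difference. For compact robots, continuous groundings, and Borel tasks with finitely many outcomes, the contributions are as follows.

1. We give a complete invariant for changes of grounding, and derive the one-bit theorem from it (Theorem 1 and Corollary 1).
2. Among classes closed under continuous translation and finite sums, we characterize and explicitly generate those that are independent of grounding (Theorems 2 and 3).
3. For pass/fail ω-regular specifications, we give a computable form of the invariant and show that finite robots suffice (Theorem 4).

Section II discusses earlier work, and Sections III and IV set up the model. Section V contains the theorems, which Section VI summarizes. Section VII concludes.

## II. Related work

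Robot transition systems, condensers and well-posed tasks come from [1], which builds on LaValle's information spaces [2]. Ho, Farid and Majumdar [3] compare robot tasks by reductions between policies. Our comparison, like that of [1], concerns only descriptions of behavior. LTL is known to lack Craig interpolation (see [4]). A parity example of the same kind shows that Lemma 5 of [1] fails as stated (Example 4). We use only the definitions of [1].

Classifications of specifications by topological complexity include the hierarchy of Manna and Pnueli [5] and the much finer one of Wadge [6]. Wagner [7] determined the ω-regular part of Wadge's hierarchy, which has height $\omega^\omega$, and Selivanov [8] described its levels set-theoretically. Our two integers are Wagner's chain and superchain lengths, and Lemma 6 is a version of these results. Kihara and Montalbán [9] described the Wadge hierarchy of Borel maps with several outcomes.

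The closest results are preservation theorems. Saint Raymond [10] proved that if $\pi$ is a continuous surjection of compact metric spaces and $\pi^{-1}(A)$ is $\mathbf\Sigma^0_\xi$, then so is $A$. Holický and Spurný [11] extended this to perfect maps of more general spaces. Selivanov [12] proved that continuous *open* surjections preserve every level of the Wadge hierarchy. Groundings need not be open, and the lobby robot shows that they do not preserve every level. To our knowledge, the classes that they do preserve had not been determined.

Guessing information about the future is familiar from prophecy variables [13] and from computation with compact advice [14]. The bound on how much must be guessed is the new point here.

## III. Preliminaries

Fix a finite set $Q$ of *outcomes*. The pass/fail, or *binary*, case is $Q=\{0,1\}$, where we write $\neg A=1-A$. Standard descriptive set theory is used as in [15].

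A *trace space* is a nonempty closed subset of $\Sigma^{\mathbb N}$, for some finite alphabet $\Sigma$. Up to homeomorphism, these are the nonempty compact metrizable zero-dimensional spaces. A *cover* of a space is a continuous surjection onto it from a trace space. Every nonempty compact metrizable space has a cover.

If $\pi:P\to W$ is a cover and $g:Z\to W$ is a continuous map of trace spaces, then the *pullback* $\{(z,p):g(z)=\pi(p)\}$ is a trace space. Its first projection covers $Z$.

### A. Robot transition systems and groundings

**Definition 1 (Compact robot).** A robot transition system $R=(X,U,f,h,Y,X_0)$ has nonempty sets of states $X$, actions $U$, observations $Y$ and initial states $X_0\subseteq X$. It has nonempty successor sets $f(x,u)\subseteq X$ and observation sets $h(x,u,x')\subseteq Y$. Its set $\Omega_R$ of *complete traces* consists of the sequences $(x_i,u_i,y_i)_{i\ge1}$ with
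$$x_1\in X_0,\qquad x_{i+1}\in f(x_i,u_i),\qquad y_i\in h(x_i,u_i,x_{i+1}).$$
The robot is *compact* if $X,U,Y$ are compact metrizable, $X_0$ is closed, and the set of permitted steps $(x,u,y,x')$ is closed.

For a compact robot, $\Omega_R$ is compact metrizable. Every finite robot is compact.

**Definition 2 (Grounding).** A *condenser* is a function with domain $\Omega_R$. A *grounding* is a continuous condenser into a metrizable space.

The state-trace condenser $c_{\mathcal X}$ and the action/observation-trace condenser $c_{\mathcal H}$ are projections, so they are groundings. So is the *label trace* $(\ell(x_i))_i$ of a continuous labeling $\ell$ of the states. For a finite robot, the information-state (I-state) condenser $c_{\rm ndet}$ of [1] is also a grounding, since each I-state depends on a finite prefix. For an infinite robot, $c_{\rm ndet}$ may be discontinuous, and it then falls outside our results.

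### B. Translations

We identify a specification with its meaning on the feasible traces.

**Definition 3 (Specification, translation).** A *specification* is a Borel map $A:W\to Q$ on a trace space. Given another, $B:Z\to Q$, a *translation* of $A$ into $B$ is a continuous $g:W\to Z$ with $A=B\circ g$. We write $A\le B$ if one exists, $A\equiv B$ if $A\le B\le A$, and ${\downarrow}B=\{A:A\le B\}$.

This is Wadge reducibility. A translation rewrites a trace as it arrives, and it may delay its output but never retract it. It need not be computable.

Throughout, $W$ and $Z$ denote the domains of $A$ and $B$. The *sum* $A\oplus B$ is the evident map on their disjoint union. Conditions on a restriction $A|F$ hold vacuously when $F=\varnothing$.

We use the following known results. They are usually stated on $\mathbb N^{\mathbb N}$. They transfer to every nonempty zero-dimensional Polish space, since such a space is homeomorphic to a retract of $\mathbb N^{\mathbb N}$.

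**Fact 1 (Wadge [6], Martin [16]).** In the game $\mathsf G(A,B)$, Players I and II alternately play letters, with I first. They keep to prefixes of $W$ and $Z$ respectively, and so build $w\in W$ and $z\in Z$. Player II wins if $A(w)=B(z)$. The game is determined. If II wins, then $A\le B$. If I wins, there is a continuous $\tau:Z\to W$ with $A(\tau(z))\ne B(z)$ for all $z$. In the binary case, therefore, $A\le B$ or $\neg B\le A$.

**Fact 2 (van Engelen, Miller and Steel [17, Theorem 3.2]).** The relation $\le$ is a better-quasi-order. In particular, it is well-founded, and the $\le$-downward closed classes are well-quasi-ordered by inclusion.

Call $z\in Z$ a *center* of $B$ if $B\le B|N$ for every clopen neighborhood $N$ of $z$.

**Fact 3 (Steel, Van Wesep, Block; see [9, Proposition 2.6]).** If $B$ has a center, then no continuous $\theta:Z\to Z$ satisfies $B(\theta(z))\ne B(z)$ for all $z$.

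## IV. Tasks

**Definition 4 (Task).** A *task* for a compact robot is a Borel map $T:\Omega_R\to Q$. It is *well-posed* under a grounding $c$ if $T=T_c\circ c$ for some $T_c:c(\Omega_R)\to Q$. In that case, for any cover $e$ of $c(\Omega_R)$, we say that $T_c\circ e$ *specifies $T$ under $c$*.

For binary tasks, this is the well-posedness of [1]. The map $T_c$ is Borel by Suslin's theorem, because its fibers form a finite partition into analytic sets. The cover $e$ encodes real-valued data by symbols. When $c(\Omega_R)$ is already a trace space, "the" specification under $c$ means $T_c$.

**Definition 5 (Regrounding).** Write $A\sim B$ if some task for some compact robot is specified by $A$ under one grounding and by $B$ under another. Write $A\preceq B$ if $A\circ\pi\le B$ for some cover $\pi$ of $W$.

**Example 1 (The lobby).** There are two waiting states $w_0,w_1$, both initial, and two rooms, each with a goal state and one other state. Under the only action, $w_i$ leads to itself or to room $i$, and the robot moves freely within a room. The sensor reports the state, except that $w_0$ and $w_1$ look alike. The task is to enter a room and then satisfy $\Box\Diamond\mathit{goal}$ in room $0$, or $\Diamond\Box\mathit{goal}$ in room $1$.

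Let $A$ and $B$ be its specifications under $c_{\mathcal H}$ and $c_{\mathcal X}$, so that $A\sim B$. The initial state splits $B$ into the sum of a $G_\delta$ set and an $F_\sigma$ set. A translation of $A$ into $B$ would send a neighborhood of the trace that waits forever into one summand. But each such neighborhood contains a copy of $\Box\Diamond\mathit{goal}$, which is not $F_\sigma$, and a copy of $\Diamond\Box\mathit{goal}$, which is not $G_\delta$. Hence $A\not\le B$.

**Lemma 1.** *The relation $\preceq$ is transitive, and the following are equivalent:*

*(a) $A\sim B$;*

*(b) some closed $G\subseteq W\times Z$ projects onto both factors and has $A(w)=B(z)$ for all $(w,z)\in G$;*

*(c) $A\preceq B$ and $B\preceq A$.*

*Proof.* Suppose $A\circ\pi=B\circ g$ and $B\circ\pi'=C\circ g'$, where $\pi,\pi'$ are covers. On the pullback of $g$ and $\pi'$, the map $(p,p')\mapsto\pi(p)$ covers $W$, and $A(\pi(p))=C(g'(p'))$. This proves transitivity.

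Given (a), with groundings $c,c'$ and encodings $e,e'$, let $G$ consist of the pairs $(w,z)$ such that $e(w)=c(\omega)$ and $e'(z)=c'(\omega)$ for some $\omega\in\Omega_R$. It is closed by compactness, and it satisfies (b).

Given (b), with $G\subseteq\Sigma^{\mathbb N}\times\Sigma'^{\mathbb N}$, take this product as $X$ and let $X_0=G$. The only action shifts both sequences. The state $(w,z)$ has the first letter of $w$ as its label and emits the first letter of $z$. Then $A$ on label traces and $B$ on observation traces specify the same task, giving (a).

The two projections of $G$ show that (b) implies (c). Conversely, if $\pi,g$ witness $A\preceq B$, the pairs $(\pi(p),g(p))$ form a closed, outcome-preserving relation that projects onto $W$. Its union with the corresponding relation for $B\preceq A$ satisfies (b). ∎

In particular, $B\sim B\circ\pi\le B$ for every cover $\pi$.

## V. Specifications

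### A. Prime components

Passing to a cover adds hidden state, which can make a specification simpler. We single out the specifications that can be neither simplified in this way nor split.

**Definition 6 (Prime).** A specification $B$ is *prime* if it has a center and $B\le B\circ\pi$ for every cover $\pi$ of its domain.

**Lemma 2.** *For every $B$ there is a cover $\pi$ such that $B\circ\pi$ is a finite sum of primes.*

*Proof.* Use induction along $\le$, which is well-founded by Fact 2. If $B$ is prime, take the identity. If $B\not\le B\circ\pi$ for some cover $\pi$, then $B\circ\pi$ is strictly below $B$. Apply the induction hypothesis to it and compose the covers.

Otherwise $B$ has no center, so every point has a clopen neighborhood $N$ with $B|N$ strictly below $B$. By compactness, $Z$ has a finite partition into nonempty clopen sets with this property. Apply the induction hypothesis to each part and take the disjoint union of the covers. ∎

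The second part of the next lemma is the main step. It says that hidden state never helps in translating into a prime.

**Lemma 3.** *Let $B$ be prime.*

*(i) If $B\preceq C_1\oplus\dots\oplus C_r$, then $B\le C_i$ for some $i$.*

*(ii) If $A\preceq B$, then $A\le B$.*

*Proof.* (i) For some cover $\pi$ we have $B\le B\circ\pi\le\bigoplus_i C_i$. The resulting translation sends a clopen neighborhood $N$ of a center into one summand. Thus $B\le B|N\le C_i$.

(ii) Let $A\circ\pi=B\circ g$, where $\pi:P\to W$ is a cover, and suppose $A\not\le B$. By Fact 1 there is a continuous $\tau:Z\to W$ with $A(\tau(z))\ne B(z)$ for all $z$. The pullback
$$P'=\{(z,p):\tau(z)=\pi(p)\}$$
covers $Z$. Since $B$ is prime, there is a continuous map $(e_1,e_2):Z\to P'$ with $B(e_1(z))=B(z)$ for all $z$. Put $\theta=g\circ e_2$. Then, for every $z$,
$$B(\theta(z))=A(\pi(e_2(z)))=A(\tau(e_1(z)))\ne B(e_1(z))=B(z).$$
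Since $B$ has a center, this contradicts Fact 3. ∎

**Theorem 1 (Prime decomposition).** *For every specification $B$ there are pairwise $\le$-incomparable primes $B_1,\dots,B_r$ with*
$$B\sim B_1\oplus\dots\oplus B_r.$$
*These* components *are unique up to order and $\equiv$, and each satisfies $B_i\le B$. In the binary case, $r\le2$. For every specification $A$, the following are equivalent:*

*(a) $A\preceq B$;*

*(b) $W$ is a union of closed sets $F_1,\dots,F_r$ with $A|F_i\le B_i$;*

*(c) each component of $A$ translates into some component of $B$.*

*In particular, $A\sim B$ if and only if $A$ and $B$ have the same components.*

*Proof.* Lemma 2 gives a finite sum of primes $B\circ\pi\sim B$, and each summand translates into $B$. Delete, one at a time, any summand that translates into another. This leaves the $\equiv$-class of the sum unchanged, and proves existence. Fix any decompositions of $A$ and $B$ into incomparable primes.

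Suppose (a). By transitivity, there are a cover $\pi:P\to W$ and a translation $g$ of $A\circ\pi$ into $\bigoplus_iB_i$. Let $P_i$ be the preimage under $g$ of the $i$th summand, and let $F_i=\pi(P_i)$. These sets are compact and their union is $W$. When $F_i$ is nonempty, $\pi|P_i$ covers it, so $A|F_i\preceq B_i$. Lemma 3(ii) gives (b). Conversely, given (b), the disjoint union of the $F_i$ covers $W$ and witnesses $A\preceq\bigoplus_iB_i\sim B$.

Next, (a) holds exactly when each component $A_j$ of $A$ satisfies $A_j\preceq\bigoplus_iB_i$. By Lemma 3(i), this is equivalent to (c). If $A\sim B$, then (c) holds in both directions. Two antichains that dominate each other agree up to $\equiv$. This proves uniqueness and the last assertion.

Finally, suppose $B_1,B_2,B_3$ were binary and pairwise incomparable. Fact 1 gives $\neg B_2\le B_1$ and $\neg B_1\le B_3$. Then $B_2\le\neg B_1\le B_3$, a contradiction. ∎

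**Corollary 1 (One bit).** *For binary specifications, $A\preceq B$ if and only if $W=F_0\cup F_1$ for closed sets with $A|F_0\le B$ and $A|F_1\le B$.*

*Proof.* Necessity follows from Theorem 1(b), since $r\le 2$ and $B_i\le B$. For sufficiency, cover $W$ by the disjoint union of $F_0$ and $F_1$. ∎

Operationally, two translators run in parallel, and the $i$th gives up if the trace leaves $F_i$. At least one never gives up, and any that never gives up produces a trace with the correct outcome. That trace need not be the robot's actual one. Example 1 shows that a single translator is not enough. The bound of two is special to binary tasks.

**Example 2 (Three outcomes).** Fix $l\ge2$. Let $v$ range over the $2^{l-1}$ words in $\{0,1,2\}^l$ that begin with $0$ and have no two adjacent letters equal. On the nondecreasing sequences in $\{1,\dots,l\}^{\mathbb N}$, let $C_v$ give the outcome $v_t$ to the sequences with limit $t$. Let $B=\bigoplus_vC_v$. Obtain $A$ by identifying the sequences $111\cdots$ of all the summands to one point $o$. The identification is a cover, so $A\sim B$.

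For a specification $D$, let $K^{l+1}$ be its domain, let $K^j$ be the closure of $K^{j+1}\cap D^{-1}(v_j)$, and put $K_v(D)=K^1$. A translation of $D$ into $D'$ maps $K_v(D)$ into $K_v(D')$. If finitely many closed sets $F$ exhaust the domain, then $K_v(D)=\bigcup_FK_v(D|F)$.

For $D=C_{v'}$, each nonempty $K^j$ with $j\le l$ consists of the sequences with limit at most some $t_j$, where $v'_{t_j}=v_j$. If $K^1$ is nonempty, then $t_1<\dots<t_l$, which forces $v'=v$. Hence $K_v(B)$ consists of the point $111\cdots$ of the summand $C_v$, and $o\in K_v(A)$ for every $v$.

Now suppose finitely many closed sets $F$, each with a translation of $A|F$ into $B$, exhaust $W$. For each $v$, one of them has $o\in K_v(A|F)$, and its translation sends $o$ into the summand $C_v$. So at least $2^{l-1}$ sets are needed.

### B. Classes that do not depend on the grounding

**Definition 7 (Class, pasting).** A *class* is a nonempty family $\Gamma$ of specifications that is closed downward under $\le$ and closed under $\oplus$. It is *grounding-independent* if $A\sim B\in\Gamma$ implies $A\in\Gamma$. It *pastes* if $A\in\Gamma$ whenever $W=F_0\cup F_1$ for closed sets with $A|F_0,A|F_1\in\Gamma$.

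Each ${\downarrow}B$ is a class. By Lemma 1, a class is grounding-independent exactly when it is closed downward under $\preceq$. Equivalently, $A\circ\pi\in\Gamma$ implies $A\in\Gamma$ for every cover $\pi$, which is the conclusion of Saint Raymond's theorem for $\Gamma$.

**Theorem 2 (Pasting criterion).** *For a class $\Gamma$, the following are equivalent:*

*(a) $\Gamma$ is grounding-independent;*

*(b) for each compact robot with zero-dimensional $X,U,Y$, and each task well-posed under $c_{\mathcal X}$ and $c_{\mathcal H}$, if the state-trace specification is in $\Gamma$, then so is the action/observation-trace specification;*

*(c) $\Gamma$ pastes.*

*Proof.* By definition, (a) implies (b).

Assume (b). Let $W=F_0\cup F_1\subseteq\Sigma^{\mathbb N}$, with $F_i$ closed and $A|F_i\in\Gamma$. Take $X=\{0,1\}\times\Sigma^{\mathbb N}$ and $X_0=\{(i,w):w\in F_i\}$. The only action removes the first letter of $w$ and reports it. Give the trace starting at $(i,w)$ the outcome $A(w)$. The state-trace specification of this task is a copy of $A|F_0\oplus A|F_1\in\Gamma$, and its action/observation-trace specification is $A$. This proves (c).

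Assume (c), and let $A\preceq B\in\Gamma$. Theorem 1 writes $W$ as a finite union of closed sets on each of which $A$ belongs to $\Gamma$. Repeated pasting gives $A\in\Gamma$. ∎

The classes $\mathbf\Sigma^0_\xi$ and $\mathbf\Pi^0_\xi$ plainly paste, so Saint Raymond's theorem for trace spaces is a special case.

We next generate all the classes that paste. For this purpose we allow any zero-dimensional Polish space as a domain, and put the empty map in every class. Grounding-independence always refers to the members defined on trace spaces.

For a class $\Lambda$ and a nonempty countable family $\mathcal D$ of classes, let $\Lambda\to\mathcal D$ consist of the maps $A$ for which there is a closed set $K$ such that

- $A|K\in\Lambda$, and
- each point outside $K$ has a clopen neighborhood on which $A$ belongs to a member of $\mathcal D$.

This is again a class, and it contains $\Lambda$. It describes tasks with phases: a requirement from $\Lambda$ applies unless an event at some finite time replaces it by one from $\mathcal D$. Call a family of classes *directed* if any two members are contained in a common member.

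**Definition 8 (Tree and directed classes).** The *basic* classes are:

- for each $q\in Q$, the constant maps with value $q$;
- for each Borel $C:\mathbb N^{\mathbb N}\to Q$ and each ordinal $2\le\xi<\omega_1$, the maps $C\circ g$ with $g$ a $\mathbf\Sigma^0_\xi$-measurable function.

The *tree classes* are generated from the basic classes by the operations $\Lambda\to\mathcal D$ with $\Lambda$ basic. The *directed classes* are generated in the same way, using only directed families $\mathcal D$.

**Fact 4 (Kihara and Montalbán [9, §§3.2, 3.4, Propositions 1.8 and 1.9]).** If $B$ has a center, then ${\downarrow}B$ is a tree class.

Their normal form also allows a countable sum of tree classes. When $B$ has a center, a neighborhood of it lies in one summand, so one tree class suffices.

**Lemma 4.** *If $\Lambda$ pastes and $\mathcal D$ is a countable directed family of classes that paste, then $\Lambda\to\mathcal D$ pastes. Every directed class pastes.*

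*Proof.* Let $K_i\subseteq F_i$ witness $A|F_i\in\Lambda\to\mathcal D$, and put $K=K_0\cup K_1$. Then $A|K\in\Lambda$. A point outside $K$ has a clopen neighborhood $N$ such that each $A|(N\cap F_i)$ belongs to a member of $\mathcal D$. (If the point is outside $F_i$, choose $N$ disjoint from $F_i$.) Some member of $\mathcal D$ contains both restrictions, and by pasting it contains $A|N$.

For the second statement, it remains to check the basic classes. Constants are immediate. If $A|F_i=C\circ g_i$, use $g_0$ on $F_0$ and $g_1$ elsewhere. The resulting function is $\mathbf\Sigma^0_\xi$-measurable because $\xi\ge2$. ∎

**Lemma 5.** *Let $A$ belong to a tree class $\Theta$. Its domain is a finite union of closed sets, on each of which $A$ belongs to a directed class contained in $\Theta$.*

*Proof.* Use induction on the construction of $\Theta$. Basic classes are directed. Let $\Theta=\Lambda\to\mathcal D$, and let $K$ witness $A\in\Theta$. If $K=W$, then $A\in\Lambda$ and we are done.

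Otherwise partition $W\setminus K$ into countably many clopen sets $N_j$, with each $A|N_j$ in a member of $\mathcal D$. By induction, each $N_j$ is a finite union of closed pieces $E$ with $A|E\in\Delta_E$, where $\Delta_E$ is a directed class contained in a member of $\mathcal D$.

By Fact 2, the countable family of all the $\Delta_E$ is well-quasi-ordered by inclusion. Every well-quasi-order is a finite union of directed subsets, so write this family as $\mathcal D_1\cup\dots\cup\mathcal D_r$, with each $\mathcal D_i$ nonempty and directed. Put
$$F_i=K\cup\bigcup\{E:\Delta_E\in\mathcal D_i\}.$$
These sets exhaust $W$. Each is closed, since its complement is the union of the open sets $N_j\setminus F_i$.

The set $N_j\cap F_i$ is a finite union of pieces whose classes lie inside a single member of $\mathcal D_i$. That member pastes by Lemma 4, so it contains $A|(N_j\cap F_i)$. Hence $A|F_i$ belongs to $\Lambda\to\mathcal D_i$, which is a directed class contained in $\Theta$. ∎

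**Theorem 3 (The grounding-independent classes).**

*(a) Every directed class is grounding-independent, and ${\downarrow}B$ is a directed class for every prime $B$.*

*(b) A class $\Gamma$ is grounding-independent if and only if it has the following form for some family $\mathcal E$ of directed classes: $A\in\Gamma$ exactly when $W$ is a finite union of closed sets, on each of which $A$ belongs to a member of $\mathcal E$.*

*(c) If $B$ is binary and $\neg B\not\le B$, then ${\downarrow}B$ is grounding-independent if and only if it is a directed class.*

*Proof.* (a) The first claim follows from Lemma 4 and Theorem 2. Let $B$ be prime. Fact 4 and Lemma 5 give closed sets $F_1,\dots,F_r$ exhausting $Z$, with $B|F_i$ in a directed class $\Delta_i\subseteq{\downarrow}B$. Since $B\preceq\bigoplus_iB|F_i$, Lemma 3(i) gives $B\le B|F_i$ for some $i$. Thus ${\downarrow}B=\Delta_i$.

(b) A class of this form pastes. Conversely, if $\Gamma$ is grounding-independent, let $\mathcal E=\{{\downarrow}B:B\in\Gamma\text{ is prime}\}$. Theorem 1(b), applied to $A\preceq A$, gives the required closed sets for each $A\in\Gamma$. Pasting gives the other inclusion.

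(c) One direction is in (a). Suppose ${\downarrow}B$ is grounding-independent. If $B\le B_i$ for some component $B_i$, then ${\downarrow}B={\downarrow}B_i$ is directed. Otherwise Fact 1 gives $\neg B_i\le B$ for all $i$. Then $\neg B\sim\bigoplus_i\neg B_i\le B$, so $\neg B\le B$ by independence, a contradiction. ∎

### C. Finite robots and regular specifications

In this subsection specifications are binary, and outcomes and signs $s$ are taken modulo $2$.

An *automaton* is finite and deterministic, with a partial transition function. All its states are reachable and have an outgoing transition. After modifying an automaton, we always delete states as needed to restore these conditions. A *loop* is the set of states on a closed walk of positive length, and each loop is assigned an outcome.

An automaton presents a *regular* specification. The domain is the set of infinite words that have a run. The outcome of a word is that of the loop formed by the states visited infinitely often. Every ω-regular subset of a nonempty closed ω-regular set has this form. In particular, for finite robots, this includes every LTL specification under $c_{\mathcal X}$, $c_{\mathcal H}$ or $c_{\rm ndet}$.

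**Definition 9 (Signature, after Wagner [7]).** An *$m$-chain of sign $s$* is a sequence of loops $L_1\subset\dots\subset L_m$ with outcomes $s,s+1,\dots,s+m-1$. The *pattern* $(m,n,s)$ *occurs* if there are $n$ such $m$-chains, with signs $s,s+1,\dots,s+n-1$, each reachable from the previous one. The *signature* is $(m,n,S)$, where $(m,n)$ is lexicographically greatest among the patterns that occur, and $S\subseteq\{0,1\}$ is the set of signs with which it occurs.

To see that the signature exists, let $m$ be the greatest length of a chain. Call a strongly connected component *critical* if it contains an $m$-chain. Such a component is itself a loop. The last loop of each of its $m$-chains has the same outcome as the component, since otherwise the chain could be extended. So all its $m$-chains have the same sign, and $n$ is at most the number of components.

The signature determines which patterns occur: they are those with $(m',n')$ lexicographically below $(m,n)$, together with $(m,n,s)$ for $s\in S$. Indeed, a chain contains shorter chains of both signs, and a pattern can be shortened at either end.

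Let $\Lambda(m,s)$ consist of the binary maps $A$ for which there are $G_\delta$ sets
$$W=G_1\supseteq G_2\supseteq\dots\supseteq G_{m+1}=\varnothing$$
with $A=s+i-1$ on $G_i\setminus G_{i+1}$. Define
$$\mathcal P(m,1,s)=\Lambda(m,s),\qquad \mathcal P(m,n+1,s)=\Lambda(m,s)\to\{\mathcal P(m,n,s+1)\}.$$
The class $\Lambda(m,s)$ pastes: given witnesses $G_i^0$ on $F_0$ and $G_i^1$ on $F_1$, use $G_i^0\cup(G_i^1\setminus F_0)$. By Lemma 4 and Theorem 2, every $\mathcal P(m,n,s)$ is grounding-independent.

**Lemma 6 (cf. [7], [8]).** *A regular specification $A$ belongs to $\mathcal P(m,n,s)$ if and only if the pattern $(m,n,s+1)$ does not occur in its automaton.*

*Proof.* We use induction on $n$.

*Case $n=1$, pattern absent.* Recursively define the index of a loop $L$ as the least $i\ge1$ such that $L$ has outcome $s+i-1$ and $i$ is at least the index of each proper subloop. If a loop has index $i\ge2$, repeatedly passing to minimal subloops of a given index yields nested loops of indices $2,\dots,i$. These form a chain of sign $s+1$, so $i\le m$.

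Let $G_i$ consist of the words whose run visits infinitely often every state of some loop of index at least $i$. These sets are $G_\delta$. Since the index is monotone, they witness $A\in\Lambda(m,s)$.

*Case $n=1$, pattern present.* Let $L_1\subset\dots\subset L_m$ have sign $s+1$, and suppose the sets $G_i$ witness $A\in\Lambda(m,s)$. For a finite word $u$ leading into $L_i$, let $Y_i(u)$ be the closed set of its infinite extensions whose runs then stay in $L_i$. We claim that $G_{i+1}$ is comeager in every $Y_i(u)$.

First, $G_i$ is dense in $Y_i(u)$. This is trivial for $i=1$. For $i>1$, extend any given prefix within $L_i$ until it reaches $L_{i-1}$, and use the claim for $i-1$. Being $G_\delta$, the set $G_i$ is therefore comeager in $Y_i(u)$. Comeagerly many runs in $Y_i(u)$ visit all of $L_i$ infinitely often. They have outcome $s+i$, so they avoid $G_i\setminus G_{i+1}$. This proves the claim. For $i=m$, it contradicts the Baire category theorem.

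*Inductive step, pattern $(m,n+1,s+1)$ absent.* Let $E$ be the set of states from which an occurrence of $(m,n,s)$ is reachable. Let $K$ be the closed set of words whose runs stay in $E$. No $m$-chain of sign $s+1$ lies in $E$, so $A|K\in\Lambda(m,s)$ by the first case. A word outside $K$ has a prefix leading to a state outside $E$. By induction, applied to the automaton started there, $A$ belongs to $\mathcal P(m,n,s+1)$ on the extensions of that prefix.

*Inductive step, pattern present.* Let $L_1\subset\dots\subset L_m$ be its first chain, and suppose $K$ witnesses $A\in\mathcal P(m,n+1,s)$. Choose $u$ leading into $L_m$. An occurrence of $(m,n,s)$ is reachable from every state of $L_m$. By induction, no point of $Y_m(u)$ has a neighborhood on which $A$ belongs to $\mathcal P(m,n,s+1)$. Hence $Y_m(u)\subseteq K$, and so $A|Y_m(u)\in\Lambda(m,s)$. This contradicts the case $n=1$ for the automaton restricted to $L_m$. ∎

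In particular, the signature does not depend on the choice of automaton.

**Theorem 4 (Finite robots).** *For binary regular specifications $A$ and $B$, the following are equivalent:*

*(a) $A\sim B$;*

*(b) $A$ and $B$ have the same signature;*

*(c) there is a finite robot, with one action and labeled states, whose label traces are exactly $W$, whose observation traces are exactly $Z$, and on which $A$ and $B$ specify the same task.*

*Moreover, $A\preceq B$ if and only if every pattern that occurs for $A$ occurs for $B$.*

*Proof.* If $A\preceq B$, every pattern of $A$ occurs for $B$, by Lemma 6 and the grounding-independence of the classes $\mathcal P(m,n,s)$. Thus (a) implies (b). By definition, (c) implies (a).

Now suppose every pattern of $A$ occurs for $B$, and let $(m,n,S)$ be the signature of $A$. We construct a closed, ω-regular, outcome-preserving relation in $W\times Z$ that projects onto $W$.

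We first find closed ω-regular sets $F_s$, for $s\in S$, that exhaust $W$ and have $A|F_s\in\mathcal P(m,n,s)$. If $S=\{s\}$, take $F_s=W$ and use Lemma 6.

If $S=\{0,1\}$, let $F_s$ consist of the words whose run either meets no critical component or meets one of sign $s$ first. An automaton for $A|F_s$ is obtained by recording whether a critical component has been met, and forbidding a first one of the wrong sign. An occurrence of $(m,n,s+1)$ in this automaton would be preceded by a critical component of sign $s$. It would therefore give an occurrence of $(m,n+1,s)$ for $A$, which is impossible. So Lemma 6 again applies.

Consider the game $\mathsf G(A|F_s,B)$ for nonempty $F_s$. If Player I won, we would have $\neg B\le A|F_s$, and so $\neg B\in\mathcal P(m,n,s)$. But $(m,n,s)$ occurs for $B$, so $(m,n,s+1)$ occurs for $\neg B$, contrary to Lemma 6. Hence Player II wins.

This game is played on a finite graph with an ω-regular winning condition. By the Büchi–Landweber theorem [18], its winner has a finite-state winning strategy. The plays consistent with that strategy form a closed ω-regular relation projecting onto $F_s$. The union of these relations over $s\in S$ is the required relation, and it witnesses $A\preceq B$.

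Under (b), carry out this construction in both directions and take the union $G$. It is closed, ω-regular and outcome-preserving, and it projects onto both $W$ and $Z$. Take an automaton with domain $G$, reading pairs of letters, and let $X$ be its set of transitions. Let $X_0$ consist of the transitions leaving the initial state. The successors of $x\in X$ are the transitions leaving the target of $x$. A transition reading $(a,b)$ has label $a$ and emits observation $b$. This robot satisfies (c). ∎

Every signature is attained. Connect in sequence $n$ copies of the complete directed graph on $\{1,\dots,m\}$, with self-loops, and give a loop $L$ in copy $j$ the outcome $s+j+\max L$. This yields $(m,n,\{s\})$, and the sum over both signs yields $(m,n,\{0,1\})$. Changes of grounding thus collapse Wagner's hierarchy from height $\omega^\omega$ to height exactly $\omega^2$.

Wagner's invariants are computable in polynomial time from deterministic Muller automata [19], so the conditions of Theorem 4 are decidable.

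**Example 3 (A Wadge class that is not preserved).** The observation specification $A$ of the lobby has signature $(2,1,\{0,1\})$, and so does $\neg A$. By Theorem 4, they specify the same task on some finite robot. However, the trace that waits forever is a center of $A$, so $\neg A\not\le A$ by Fact 3. Thus ${\downarrow}A$ is not grounding-independent, even for finite robots.

**Example 4 (LTL is not preserved).** Take states $p_0,p_1,q_0,q_1$, initial state $p_0$, and one action. The state $p_i$ leads to $p_{1-i}$ or $q_i$, and $q_i$ is absorbing. The observation is $a$ on entering $p_0$ or $p_1$, and $b$ otherwise.

The task $\Diamond q_0$ is well-posed under $c_{\mathcal H}$: it holds exactly on the observation traces $a^kb^\omega$ with $k$ even. Each LTL formula takes a single truth value on $a^kb^\omega$ for all large $k$ [20]. So no action/observation-trace formula specifies this task, contrary to [1, Lemma 5]. The signature is $(1,2,\{0\})$ under both groundings.

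## VI. Punchline: What the grounding cannot change

The table collects the answers for compact robots and continuous groundings. Each task is assumed to be well-posed under the groundings being compared.

| Property of a specification | Independent of grounding | Details |
|---|---|---|
| Any property of Borel specifications with outcomes in $Q$ | Exactly when determined by the prime components | Theorem 1 |
| Membership in a class closed under $\le$ and $\oplus$ | Exactly when the class pastes | Theorem 2 |
| Membership in ${\downarrow}B$, for binary $B$ with $\neg B\not\le B$ | Exactly when ${\downarrow}B$ is directed | Theorem 3 |
| Any property of binary regular specifications | Exactly when determined by the signature | Theorem 4 |
| Safety, co-safety, recurrence, persistence | Yes | [10]; Theorem 2 |
| Wadge or Wagner degree | No | Examples 1, 3 |
| Expressibility in LTL | No | Example 4 |

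The fourth row remains true if only finite robots are considered.

## VII. Conclusion and Outlook

In the setting studied here, the prime components are precisely the part of a specification that no change of grounding can alter. For pass/fail regular specifications, they amount to the signature. A task can cease to be expressible in LTL when it is restated over observations, but it cannot acquire or lose any of Wagner's patterns.

Some restriction such as compactness is necessary. Each nonempty fiber $A^{-1}(q)$ of a Borel specification is the projection of the branches of a pruned tree on $\Sigma\times\mathbb N$. A robot with countably many states can choose $q$ initially, move along that tree, and report the $\Sigma$-letters. Its observation specification is $A$, while its first state already decides the outcome.

Two questions remain open. One is the corresponding classification for discontinuous condensers, particularly the I-states of robots with continuous state spaces. The other is the cost of computing prime components of regular specifications with three or more outcomes.

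## References

[1] B. Sakçak, D. A. Shell and J. M. O'Kane, "Limits of specifiability for sensor-based robotic planning tasks," arXiv:2503.05623, 2025.

[2] S. M. LaValle, *Planning Algorithms*. Cambridge University Press, 2006.

[3] M. Ho, A. Farid and A. Majumdar, "Towards a framework for comparing the complexity of robotic tasks," arXiv:2202.09892, 2022.

[4] A. Kurucz, F. Wolter and M. Zakharyaschev, "From interpolating formulas to separating languages and back again," arXiv:2508.12805, 2025.

[5] Z. Manna and A. Pnueli, "A hierarchy of temporal properties," in *Proc. PODC*, 1990.

[6] W. W. Wadge, *Reducibility and Determinateness on the Baire Space*. Ph.D. thesis, University of California, Berkeley, 1983.

[7] K. Wagner, "On ω-regular sets," *Information and Control*, vol. 43, 1979.

[8] V. Selivanov, "Fine hierarchy of regular ω-languages," *Theoretical Computer Science*, vol. 191, 1998.

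[9] T. Kihara and A. Montalbán, "On the structure of the Wadge degrees of bqo-valued Borel functions," *Transactions of the AMS*, vol. 371, 2019. Numbering follows arXiv:1705.07802.

[10] J. Saint Raymond, "Fonctions boréliennes sur un quotient," *Bulletin des Sciences Mathématiques*, vol. 100, 1976.

[11] P. Holický and J. Spurný, "Perfect images of absolute Souslin and absolute Borel Tychonoff spaces," *Topology and its Applications*, vol. 131, 2003.

[12] V. Selivanov, "A Q-Wadge hierarchy in quasi-Polish spaces," arXiv:1911.02758, 2019.

[13] M. Abadi and L. Lamport, "The existence of refinement mappings," *Theoretical Computer Science*, vol. 82, 1991.

[14] V. Brattka, M. de Brecht and A. Pauly, "Closed choice and a uniform low basis theorem," *Annals of Pure and Applied Logic*, vol. 163, 2012.

[15] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[16] D. A. Martin, "Borel determinacy," *Annals of Mathematics*, vol. 102, 1975.

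[17] F. van Engelen, A. W. Miller and J. Steel, "Rigid Borel sets and better quasiorder theory," in *Logic and Combinatorics*, Contemporary Mathematics, vol. 65, 1987.

[18] J. R. Büchi and L. H. Landweber, "Solving sequential conditions by finite-state strategies," *Transactions of the AMS*, vol. 138, 1969.

[19] T. Wilke and H. Yoo, "Computing the Wadge degree, the Lifschitz degree, and the Rabin index of a regular language of infinite words in polynomial time," in *Proc. TAPSOFT*, 1995.

[20] P. Wolper, "Temporal logic can be more expressive," *Information and Control*, vol. 56, 1983.
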